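# DECIDING WHETHER TO TRADE UNDER A FIXED TRANSACTION COST IS NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the long-run growth rate of expected log wealth in a Black–Scholes market with one bond and $d$ risky assets, without borrowing or short selling. Each trade costs a fixed fraction $c_0$ of wealth, in addition to proportional costs. Tamura showed that either buy-and-hold is optimal or an optimal strategy is given by a quasivariational inequality. For every $c_0\in(0,1)$, we prove that deciding which case occurs is NP-hard under polynomial-time Turing reductions. Here $d$ is part of the input, and the proportional costs are zero or at most $d^{-36}$. Thus, unless P = NP, the optimal excess growth rate cannot be approximated within any factor in polynomial time. The proof rests on an example with four risky assets in which adding independent mean-preserving noise to one price raises the optimal growth rate.

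*Keywords:* Portfolio optimization; transaction cost; optimal stopping; computational complexity

2020 Mathematics Subject Classification: Primary 91G10; Secondary 60G40; 68Q17

## 1. Introduction

In the frictionless model of Merton [14], the long-only growth-optimal portfolio maximizes a concave quadratic function on a simplex. Holding only the bond is optimal exactly when no expected return exceeds the interest rate. Enlarging the covariance matrix never raises the growth rate.

Morton and Pliska [15] charged a fixed fraction of wealth for every trade. They reduced the problem to the choice of one portfolio and one stopping time, and Nagai [17] gave a rigorous treatment. Irle and Sass [10] included proportional costs and found an explicit solution for one risky asset.

Tamura [19] treated both costs for any number of assets, assuming a nondegenerate covariance matrix and distinct, nonzero excess log-drifts. His result is a dichotomy. Either buying and holding the best asset is optimal [19, Proposition 4.1], or a quasivariational inequality yields an optimal strategy with a higher growth rate [19, Theorem 5.1]. He gave an elementary sufficient condition for the first case, and he doubted that the explicit method of [10] would extend to several assets.

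Other work provides renewal representations in several dimensions [9], expansions for small fixed costs [1], [2], and the limit of vanishing fixed costs [6]. The hardness results closest to ours concern single-period problems with a charge for each selected security [13] or a bound on the number of securities [5]. There the choice of a subset is built into the problem. The Morton–Pliska fee is the same however many assets are traded, and we know of no earlier hardness result for it.

We prove two results, each for every size of the fixed fee. The first is that noise can be profitable (Theorem 4.1). There is a market in which holding the bond is optimal, but where the bond can be beaten, for small proportional costs, once one price is multiplied by an independent martingale. Henderson and Hobson [8] showed earlier that a timing option on an indivisible asset can make fair gambles attractive to a risk-averse agent. Our mechanism is related, but all our assets are divisible and can be traded repeatedly.

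The second and main result is that Tamura's dichotomy is NP-hard to decide (Theorem 6.1). The hard markets satisfy all the assumptions of [19], and their proportional costs are zero or inverse-polynomially small. So, unless P = NP, his sufficient condition cannot be completed to a polynomial-time criterion, and there is no formula for the growth rate in general dimension that can be evaluated efficiently.

Section 2 reduces the dichotomy to an optimal stopping problem, which is studied in Section 3. Section 4 constructs the example. In Section 5 we pass to a market where independent noise is harmful to first order but some correlated noise is profitable. In Section 6 we replace each asset of that market by many nearly identical copies. The choice among the copies encodes the clique problem through the theorem of Motzkin and Straus [16].

## 2. Formulation of the problem

### 2.1. The market and the costs

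We use the bond as the unit of account, so all rates are in excess of the interest rate. A *market* is a pair $M=(b,\Sigma)$ with $b\in\mathbb R^d$ and $\Sigma=\sigma\sigma^\top$. The prices are
$$S^i_t=e^{X^i_t},\qquad X_t=\beta t+\sigma W_t,\qquad \beta_i=b_i-\tfrac12\Sigma_{ii}.$$
For positive semidefinite $H$ we write $M+H=(b,\Sigma+H)$. This multiplies the prices by exponential martingales that are independent of $W$.

**Definition 2.1.** A market is *transient* if $\beta_i<0$ for all $i$. It is *regular* if, in addition, $\Sigma$ is positive definite and the $\beta_i$ are distinct.

All markets below are transient, so the best buy-and-hold growth rate is $0$. Regular markets satisfy Assumptions 2.1 and 3.1 of [19].

Strategies are as in [19]. Trades take place at stopping times, and all holdings stay nonnegative. Buying the amounts $\eta^i\in\mathbb R$ changes the wealth $V$ to
$$(1-c_0)\Big(V-\sum_i(\lambda_i\eta^i_++\mu_i\eta^i_-)\Big),\qquad 0\le\lambda_i,\mu_i<1.$$
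Let $\rho$ be the supremum of $\liminf_{T\to\infty}T^{-1}\mathrm E[\log V_T]$, and put $K=-\log(1-c_0)$.

### 2.2. Reduction to one holding period

A *plan* $(p,\tau)$ consists of a probability vector $p=(p_0,\dots,p_d)$ and a stopping time $\tau\in[0,\infty]$. Its wealth and weights are
$$V_t=p_0+\sum_{i\ge1}p_iS^i_t,\qquad h^i_t=p_iS^i_t/V_t,$$
where $S^0=1$ and $V_\infty=p_0$. The drift of $\log V$ is $f(h_t)$, where $f(h)=b^\top h-\frac12h^\top\Sigma h$ is a function of the risky weights. For $a\ge0$ define
$$J_a(p,\tau)=\mathrm E[\log V_\tau]+a\,\mathrm P(\tau=\infty),\qquad \Phi_a(M)=\sup_{p,\tau}J_a(p,\tau).$$
We write $J=J_0$ and $\Phi=\Phi_0$. The bonus $a$ is an auxiliary device. Note that $a\le\Phi_a\le\Phi+a$, and that $\Phi_a=a$ if all $b_i\le0$.

We use two standard facts about Markovian stopping problems [18]. The value is the same in every filtration in which $W$ is a Brownian motion, so we may allow independent randomization. Also, for a stopping time $\nu$,
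$$\mathrm E[\log(V_\tau/V_\nu)+a1_{\{\tau=\infty\}}\mid\mathcal F_\nu]\le\Phi_a(M)\quad\text{on }\{\nu<\tau\}.\tag{2.1}$$

Let $\beta_i\le-4\gamma<0$ for all $i$, and let $Z=\max_{i\ge1}\sup_te^{\gamma t}S^i_t$. Then $\mathrm E[Z^q]\le2d$ for some $q\in(0,1]$ depending only on $\gamma$ and $\max_i\Sigma_{ii}$. Hence
$$\mathrm E\log(1+Ze^{-\gamma T}/\eta)\le(2d/q)(e^{-\gamma T}/\eta)^q.\tag{2.2}$$
If $p_0\ge\eta$, this bounds the contribution of the risky holdings to $\mathrm E[\log V_\tau;\tau>T]$. For $\eta\le\frac12$ we can arrange $p_0\ge\eta$ at a loss of at most $2\eta$, by mixing $p$ with the bond.

The next statement is the renewal argument of [15] in the form we need.

**Proposition 2.1.** (i) *If $\Phi(M)\le K$, then $\rho=0$ for all proportional costs.*

(ii) *If $\Phi(M)\ge K+\delta$ with $0<\delta<\frac12$, and $\lambda_i,\mu_i\le\delta/20$, then $\rho\ge c\,\delta/\log(d/\delta)$. Here $c>0$ depends only on $\gamma$ and $\max_i\Sigma_{ii}$.*

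*Proof.* (i) Let $n_T$ count the trades up to time $T$. If $\mathrm E[n_T]=\infty$, then $\mathrm E[\log V_T]=-\infty$, since $f$ is bounded. Otherwise (2.1), applied to each holding period, gives
$$\mathrm E[\log(V_T/V_0)]\le\Phi(M)(1+\mathrm E[n_T])-K\,\mathrm E[n_T]\le K.$$

(ii) Take a nearly optimal nonrandomized plan, arrange $p_0\ge\delta/10$, and truncate $\tau$ at $T=C\log(d/\delta)$. By (2.2) we obtain $J\ge K+0.6\delta$ and $0<\tau\le T$. Repeat this plan, rebalancing to $p$ each time, as [19, Theorem 2.1] permits. Proportional costs take at most a fraction $\delta/10$ of wealth per trade. Each period therefore has net expected log return at least $0.4\delta$, and Wald's identity gives $\rho\ge0.4\delta/T$. ∎

## 3. The optimal stopping problem

### 3.1. Optimal plans and dependence on the market

**Lemma 3.1.** *The supremum defining $\Phi_a$ is attained. If it exceeds $a$, it decreases strictly when all $b_i$ are lowered. Both statements also hold with $p$ restricted to a face of the simplex. An unrestricted optimal plan satisfies $\mathrm E[1/V_\tau]\le1$.*

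*Proof.* By [3], every sequence of randomized stopping times in $[0,\infty]$ has a subsequence converging to such a time, in the sense that $\mathrm E[F(\omega,\tau_n)]$ converges for all bounded $F$ continuous in time. Our payoff is upper semicontinuous in $(p,t)$ and at most $\log Z+a$. So a maximizing sequence has an optimal limit.

A plan with $J_a>a$ has $p_0<1$ and $\mathrm P(0<\tau<\infty)>0$, so it does strictly better when all $b_i$ are raised. Applying this to an optimal plan of the lowered market gives strict monotonicity. The last assertion is the usual Kuhn–Tucker condition [4], obtained by differentiating $\mathrm E\log((1-s)V_\tau+s)$ at $s=0+$. ∎

Fix $\beta$ with all $\beta_i\le-4\gamma$. Call a process $X$ *tame* if $|X^i_t-\beta_it|\le\gamma t+\zeta$ for all $i$ and $t$, where $\mathrm E[\zeta^{12}]$ is bounded. Convex combinations of tame processes are tame, and so are the log-prices of all markets close to a given market with log-drift $\beta$. Put
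$$L(x)=\log\Big(p_0+\sum_{i\ge1}p_ie^{x_i}\Big),\qquad \|\Delta\|=\Big\|\sup_t\frac{\max_i|\Delta^i_t|}{(1+t)^3}\Big\|_{L^4}.$$
Call a plan *balanced* if $\mathrm E[e^{-L(X'_\tau)}]\le1$ for some tame $X'$. Optimal plans are balanced. Any expression containing a risky weight or a derivative of $L$ as a factor is taken to be $0$ on $\{\tau=\infty\}$.

**Lemma 3.2.** *For a balanced plan, a tame $X$, and any processes $\Delta,\Delta'$,*
$$\mathrm E|DL(X_\tau)\Delta_\tau|\le C\|\Delta\|,\qquad \mathrm E|D^2L(X_\tau)(\Delta_\tau,\Delta'_\tau)|\le C\|\Delta\|\|\Delta'\|.$$
*The constant depends only on $\gamma$ and the moment bounds. In particular, $|\Phi_a(M)-\Phi_a(\tilde M)|\le C\|X-\tilde X\|$ for markets with tame log-prices $X,\tilde X$. Thus $\Phi_a$ is continuous, and it is locally Lipschitz where $\Sigma$ is positive definite.*

*Proof.* The derivatives of $L$ are a mean and a covariance under the weights $h$. So they are bounded by $(1-h^0)|\Delta|_\infty$ and $(1-h^0)|\Delta|_\infty|\Delta'|_\infty$. Tameness of $X$ and $X'$ gives
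$$1-h^0_\tau\le\min(1,e^{Y-\gamma\tau}),\qquad Y=2\zeta+\zeta'+L(X'_\tau)_-.$$
Hence $(1-h^0_\tau)(1+\tau)^6\le C(1+Y)^6$, which is bounded in $L^2$. Hölder's inequality gives the two estimates. To compare two markets, apply the first estimate along the segment from $X$ to $\tilde X$, using an optimal plan of each market in turn. ∎

Below, $D$ without an argument denotes a nonnegative diagonal matrix, with entries $D_j$.

**Lemma 3.3.** *Let $M_n\to M$. Suppose that $D^n_j\to\infty$ for $j\in I$ and $D^n_j\to D_j$ for $j\notin I$. Then $\limsup\Phi_a(M_n+D^n)\le\Phi_a(M')$, where $M'$ is $M+D$ with the assets in $I$ deleted.*

*Proof.* Fix $t,\eta>0$, and let $Y_n=\max_{j\in I}\sup_{s\ge t}S^j_s$ in the $n$th market. Then $Y_n\to0$ in probability. The maximal inequality for the martingale factors shows that $\log(1+Y_n/\eta)$ is uniformly integrable.

Take a plan with $p_0\ge\eta$, and let $V'$ be the part of its wealth held outside $I$. By Jensen's inequality, $\mathrm E[\log V_{\tau\wedge t}]\le Ct$ with $C$ independent of $n$. On $\{\tau>t\}$,
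$$\log(V_\tau/V_t)\le\log(V'_\tau/V'_t)+\log(1+Y_n/\eta).$$
By (2.1) and Lemma 3.2, the upper limit is at most $\Phi_a(M')+Ct+2\eta$. Let $t,\eta\to0$. ∎

**Lemma 3.4.** *Let $\Sigma$ be positive definite, let $\Phi_a(M)>a>0$, and let $(p,\tau)$ be optimal with $p_0>0$. Let $\mathrm P'$ be obtained on path space by changing the drift of $X$ to any constant vector with negative entries. Then $\mathrm P'(\tau=\infty)>0$.*

*Proof.* Let $O=\{f>0\}\cup\{h^0>e^{-a}\}$. Stopping in the first set is improved by waiting briefly, and stopping in the second by waiting forever. So $\{\tau<\infty,\ h_\tau\in O\}$ is null under $\mathrm P$, and hence under the locally equivalent measure $\mathrm P'$.

For some $t$, the event $\{\tau>t,\ f(h_t)>0\}$ has positive probability, since otherwise $J_a\le a$. The function $f$ is concave and vanishes at the bond vertex. So on this event the segment from $h_t$ to that vertex lies in $O$. With positive conditional $\mathrm P'$-probability, the nondegenerate process $X$ keeps $h$ close to this segment until the risky weights are very small. As the drifts are negative, with positive probability $h$ then stays in $O$ forever. On these paths $\tau=\infty$. ∎

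### 3.2. Replacing the bonus by a slow asset

Let $\kappa(\theta)$ be the value of $\Phi$ for the single asset $X_t=W_t-\theta t/2$. It is continuous and $\kappa(1)=0$. It is positive for $0<\theta<1$, since $f$ is then positive somewhere. For $\lambda\ge1$, Brownian scaling and the inequality $1-q+qx^\lambda\ge(1-q+qx)^\lambda$ give
$$\kappa(\theta/\lambda)\ge\lambda\kappa(\theta),\tag{3.1}$$
using the same initial weight $q$ on both sides. So $\kappa$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$.

Let $M^*$ be the market $M$, whose risky assets we call *fast*, together with a *slow* asset
$$S^*_t=\exp(vB_t-\theta v^2t/2),\qquad\varepsilon\le v\le2\varepsilon.$$
The Brownian motion $B$ may be correlated with $W$.

**Lemma 3.5.** *We have $\Phi(M^*)=\Phi_{\kappa(\theta)}(M)+O(\varepsilon^{3/4})$, locally uniformly in $M$ and $\theta\in(0,1)$, and uniformly in the correlations.*

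*Proof.* Put $a=\kappa(\theta)$ and $T=\varepsilon^{-1/2}$. Consider a plan in $M^*$ with $p_0>0$. Let $\hat p$ be $p$ with $p_*$ moved to the bond. Let $\hat\tau=\tau$ on $\{\tau\le T\}$ and $\hat\tau=\infty$ otherwise. With $z=p_*/p_0$, define on $\{\tau>T\}$
$$U=\mathrm E\Big[\log\frac{1+zS^*_\tau}{1+zS^*_T}\Bigm|\mathcal F_T\Big]\le a.$$
We have $\mathrm E\sup_{t\le T}|\log S^*_t|=O(\varepsilon^{3/4})$. If $p_0\ge\varepsilon^4$, then by (2.2) the fast assets contribute $O(\varepsilon^4)$ after time $T$. Therefore
$$J(p,\tau)=J_a(\hat p,\hat\tau)-\mathrm E[a-U;\tau>T]+O(\varepsilon^{3/4}),\tag{3.2}$$
and the inequality $\ge$ holds for every $p_0>0$. This proves the upper bound.

Conversely, take an optimal plan for $\Phi_a(M)$, arrange a bond weight of at least $\varepsilon^4$, and never stop after time $T$. This loses $O(\varepsilon^4)$. Now divide the bond weight between the bond and $S^*$ as in an optimal plan for $\kappa(\theta)$. If there has been no stop by time $T$, apply that plan's stopping rule to $S^*_{T+\cdot}/S^*_T$. Then $U\ge a-|\log S^*_T|$, and (3.2) gives the lower bound. ∎

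## 4. A market in which noise is profitable

We first find a market in which the investor holds both the bond and an asset with negative expected return.

**Lemma 4.1.** *For every $K>0$ there are $a\in(0,K)$ and a market $M$ with two risky assets such that $\Sigma$ is positive definite, $\beta_i+\Sigma_{i2}<0$ for $i=1,2$, $\Phi_a(M)=K$, and every optimal plan has $p_0>0$ and $p_2>0$.*

*Proof.* Choose $\theta$ with $\kappa(\theta)=K$. For $\alpha\in[0,1]$ and $l\ge0$ let
$$\Psi(\alpha,l)=\sup_{q\in[0,1],\ \mathrm E\tau<\infty}\mathrm E\log\big(qe^{(1+\alpha)W_\tau-\theta\tau/2}+(1-q)e^{-l\tau}\big).$$
This function is convex, nonincreasing in $l$, and zero for large $l$. By truncation, $\Psi(0,0)=K$. Hence $l(\alpha)=\inf\{l:\Psi(\alpha,l)\le K\}$ is convex, with $l(0)=0$ and $l(\alpha)=O(\alpha)$.

Apply (3.1) with $\lambda=(1+\alpha)^2$ to an optimal plan for $\kappa(\theta)$, which has $q<1$, and truncate at $T=C\log(1/\alpha)$. By (2.2), $\Psi(\alpha,l)\ge K+\alpha K-lT$. So, for small $\alpha$,
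$$l(\alpha)\ge c\alpha/\log(1/\alpha),\qquad\Psi(\alpha,l(\alpha))=K.\tag{4.1}$$
It follows that $l(2\alpha)\le2.1\,l(\alpha)$ for arbitrarily small $\alpha$. We let $\alpha\to0$ through such values and write $l=l(\alpha)$.

By Lemma 3.1, $\Psi(\alpha,l)$ is attained by some $(q,\tau)$. Here $\mathrm E\tau<\infty$, since both log-drifts are negative. Let $h$ be the weight of the first asset, and put
$$x=\mathrm E[h_\tau W_\tau],\qquad y=\mathrm E[(1-h_\tau)\tau].$$
Convexity of the payoff gives $K\ge\Psi(2\alpha,l(2\alpha))\ge K+\alpha x-(l(2\alpha)-l)y$. Thus
$$\alpha x\le1.1\,ly.\tag{4.2}$$

We claim that $x$ stays bounded and $y\to\infty$. The drift of log wealth is
$$\tfrac12(1+\alpha)^2h(1-h)-\tfrac12\theta h-l(1-h).$$
It is positive exactly on an interval $(h_-,h_+)$, where $h_-\to0$ and $h_+\to1-\theta$. An optimal plan does not stop in this interval. Also $q\in[h_-,h_+]$, since otherwise the plan would lose before reaching the interval and gain at most $K$ afterwards.

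Let $Y_t=(1+\alpha)W_t-(\theta/2-l)t$. Since $q\le h_+$, we have $h_t\le\min(1,Ce^{Y_t})$, so $x$ is bounded. The inequality $K\le\mathrm E\log(1-q+qe^{Y_\tau})$ shows that $q$ is bounded away from $0$ and that $\mathrm E[(Y_\tau)_+]\ge K$. As $e^{\theta Y/2}$ is a supermartingale, $1\ge\mathrm P(Y_\tau\ge0)+\theta K/2$. So, with probability at least $\theta K/2$, we have $h_\tau<q$ and hence $h_\tau\le h_-$. The time needed to go from $q$ to $h_-$ tends to infinity in probability. This proves the claim.

Now let $B$ be an independent Brownian motion, $s^2=l/2$, and $\alpha'=1+\alpha-\sqrt{1-s^2}\le\alpha+l/2$. Subtracting $\alpha'W+sB$ from both log-prices gives
$$X^1_t=\sqrt{1-s^2}\,W_t-sB_t-\theta t/2,\qquad X^2_t=-\alpha'W_t-sB_t-lt.$$
This market is nondegenerate. Since $\alpha'^2=o(l)$ by (4.1), it satisfies $\beta_i+\Sigma_{i2}<0$. Its value on the face $p_2=0$ is $\kappa(\theta)=K$. By Wald's identity, its value on the face $p_0=0$ is also $K$, attained by $(q,\tau)$.

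For that plan, optimality in $q$ gives $\mathrm E[h_\tau]=q$. Integrating out $B$ and using $e^u\ge1+u$, we find
$$\mathrm E[1/V_\tau]=\frac{\mathrm E[(1-h_\tau)e^{\alpha'W_\tau+1.25\,l\tau}]}{1-q}\ge1+\frac{1.25\,ly-\alpha'x}{1-q}.$$
By (4.2), $1.25\,ly-\alpha'x\ge l(0.15y-|x|/2)$, which is positive for small $\alpha$. By Lemma 3.1 the plan is not optimal on the whole simplex, so $\Phi>K$.

Lower both drifts slightly, so that the two face values fall below $K$ while $\Phi>K$. Choose $a\in(0,K)$ so small that the face values with bonus $a$ are still below $K$. Then lower the drifts further until $\Phi_a=K$. ∎

In this market, the remaining holding of the second asset is eventually too small to be worth the fee, and it decays unsold. Noise can concentrate part of it into a rare large amount that is worth selling.

**Lemma 4.2.** *For every $K>0$ there are $a\in(0,K)$, a market $M$ with three risky assets and positive definite $\Sigma$, and a matrix $D$ with one nonzero entry, such that $\Phi_a(M)<K<\Phi_a(M+D)$.*

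*Proof.* Take an optimal plan in the market of Lemma 4.1. Put $g_t=S^2_t/V_t\le1/p_2$, where $S^2$ is the second price. Let $\mathrm P'$ have density process $S^2_te^{-b_2t}$. The drifts under $\mathrm P'$ are $\beta_i+\Sigma_{i2}<0$, so $\pi=\mathrm P'(\tau=\infty)>0$ by Lemma 3.4. Since $b_2<0$, as $t\to\infty$ we have
$$\mathrm E[g_t;\tau>t]=e^{b_2t}\big(\pi/p_0+o(1)\big),\qquad \mathrm E[g_\tau;\tau>t]\le\frac{e^{b_2t}}{p_0}\mathrm P'(t<\tau<\infty)=o(e^{b_2t}).$$
Let $y=e^{K+1}-1$. We can therefore fix $t_0$ with $\mathrm P(\tau=t_0)=0$ and
$$y^{-1}\mathrm E[g_{t_0};\tau>t_0]>\mathrm E[g_\tau;\tau>t_0].\tag{4.3}$$

Add a third asset $S^2\xi$, where $\xi_t=\exp(vB_t-v^2t/2)$ is independent of everything else. Move the amount $u=e^{-v^2t_0/2}$ from the second asset to the third. Let $Y=ug\xi$ and $\nu=\inf\{t:Y_t=y\}$, and stop at $\tau\wedge\nu$. The new wealth is $V(1-ug+Y)\ge V(1-ug)(1+Y)$. By (2.1), stopping early forfeits at most $K=\log(1+y)-1$. So the value of the new plan exceeds $K$ by at least
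$$\mathrm E\log(1-ug_{\tau\wedge\nu})+\mathrm E[\log(1+Y_\tau);\tau\le\nu,\ \tau<t_0]+\mathrm P(\nu<\tau).\tag{4.4}$$

Under the measure with density process $\xi$,
$$\log Y_t=\tfrac12v^2(t-t_0)+v\tilde B_t+\log g_t,$$
where $\tilde B$ is a Brownian motion and the law of $(g,\tau)$ is unchanged. As $v\to\infty$, we have $\nu\to t_0$, and $Y_\tau\to0$ on $\{\tau<t_0\}$. By bounded convergence, the last two terms of (4.4) are
$$u\,\mathrm E[g_\tau;\tau<t_0]+o(u)\qquad\text{and}\qquad uy^{-1}\mathrm E[g_{t_0};\tau>t_0]+o(u).$$
The first term is $-u\,\mathrm E[g_\tau]+O(u^2)$. By (4.3), the sum is positive for large $v$.

For $v=0$ the third asset duplicates the second, and the value is $K$. Lower all drifts slightly, and then add a small multiple of the identity to $\Sigma$. Lemmas 3.1 and 3.2 complete the proof. ∎

**Theorem 4.1.** *For every $c_0\in(0,1)$ there are regular markets $M$ and $M+D$ with four risky assets, where $D$ has one nonzero entry, with the following property. In $M$ we have $\rho=0$ for all proportional costs. In $M+D$ we have $\rho>0$ for all sufficiently small proportional costs.*

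*Proof.* Add to the markets of Lemma 4.2 an independent slow asset with $\kappa(\theta)=a$. By Lemma 3.5, the resulting markets satisfy $\Phi(M)<K<\Phi(M+D)$ for small $\varepsilon$. A small change of $b$ makes both regular. Apply Proposition 2.1. ∎

## 5. Independent and correlated noise

### 5.1. Correlated noise can do better

A *box* is a set $\mathcal D=\{D:0\le D_i\le\bar D_i\}$ with all $\bar D_i>0$. Its *upper boundary* consists of those $D\in\mathcal D$ with $D_i=\bar D_i$ for some $i$.

**Proposition 5.1.** *For every $K>0$ there are a market $M$ with at most four risky assets and positive definite $\Sigma$, a box $\mathcal D$, and a positive semidefinite $H$ such that*

(i) *$\Phi(M+D)<K$ for all $D\in\mathcal D$;*

(ii) *$\Phi(M+tH+D)<K$ for $0\le t\le1$ and $D$ in the upper boundary;*

(iii) *$\Phi(M+H+D)>K$ for some $D\in\mathcal D$.*

*Proof.* It suffices to obtain $\le$ in (i), since we can then lower all drifts slightly.

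Start from Lemma 4.2, and let $M_r$ be $M$ with all drifts lowered by $r$. By Lemmas 3.2 and 3.3, $\sup_D\Phi_a(M_r+D)$ is continuous in $r$. It equals $a$ for large $r$. So we may assume that
$$\Phi_a(M)<K=\sup_D\Phi_a(M+D).$$
Delete assets as long as the supremum stays equal to $K$. By Lemma 3.3 there are then $\bar D$ and $K'<K$ with
$$\Phi_a(M+D)\le K'\quad\text{whenever }\max_jD_j\ge\bar D.\tag{5.1}$$
Let $\mathcal D_0$ be the box with all sides $\bar D$.

We shall use two consequences of the convexity of $L$. In a market with added noise $D$, the $j$th log-price contains $N^j_t-D_jt/2$, where $N^j$ is an independent Brownian motion with variance parameter $D_j$. First, removing this noise from a set $I$ of assets lowers the value of a plan by at most
$$\sum_{j\in I}\mathrm E[h^j_\tau N^j_\tau].\tag{5.2}$$
Second, fix $j$, and write $N=N^j$ and $A_i=\mathrm E[h^i_\tau N_\tau]$. For $i\ne j$, adding $sN_t-s^2D_jt/2$ to $X^i_t$ changes the value by at least
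$$sA_i-\tfrac12s^2D_j\,\mathrm E[h^i_\tau\tau].\tag{5.3}$$
The resulting market is $M+H+D'$, where
$$H=D_j(e_j+se_i)(e_j+se_i)^\top$$
and $D'$ is $D$ with its $j$th entry set to $0$. So we look for a risky asset $i\ne j$ with $A_i\ne0$.

*Case 1: $\Phi(M+D)=K$ for some $D\in\mathcal D_0$.* An optimal plan for $\Phi(M+D)$ is then optimal for $\Phi_a(M+D)$ and has $\mathrm P(\tau=\infty)=0$. By Lemma 3.4, $p_0=0$, and hence $\mathrm E\tau<\infty$. By (5.2) we can choose $j$ with $A_j>0$. Since $\sum_iA_i=\mathrm E[N_\tau]=0$, some other $A_i$ is negative. For small $s<0$, (5.3) gives (iii). Property (ii) follows from (5.1) and continuity.

*Case 2: $\max_{\mathcal D_0}\Phi(M+D)<K$.* By convexity in the bonus,
$$\max_{\mathcal D_0}\Phi_{a'}(M+D)<K\quad\text{for all }a'<a.\tag{5.4}$$
Add an independent slow asset with volatility $\varepsilon$ and $\kappa(\theta)=a$. Let $\mathcal D=\mathcal D_0\times[0,\varepsilon^2]$. Noise $\varepsilon^2x$ on the slow asset changes its bonus to $a'=\kappa((\theta+x)/(1+x))$, which decreases strictly in $x$. By Lemmas 3.1 and 3.5, we can shift the fast drifts by $o(1)$, as $\varepsilon\to0$, so that the maximum of $\Phi$ over $\mathcal D$ is exactly $K$.

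Take a maximizing $D$ and an optimal plan, and use the notation of Lemma 3.5. Arrange $p_0\ge\varepsilon^4$. In the rule defining $\tau$, replace the increments of the fast Brownian motions after time $T$ by independent copies. By (2.2) these changes cost $O(\varepsilon^4)$, so $J\ge K-O(\varepsilon^4)$. From (3.2) and Lemma 3.5,
$$\mathrm E[a'-U;\tau>T]=O(\varepsilon^{3/4}).\tag{5.5}$$
By (3.2) and the hypothesis of Case 2, $\mathrm P(\tau>T)$ is bounded away from $0$. So is $z$, by (5.5) and the bound $\mathrm E[U;\tau>T]\le\mathrm E\log(1+z\sup_tS^*_t)$.

Without the added noise on the fast assets, the value is at most $\Phi_a(M)+o(1)$. By (5.2) we can therefore choose a fast asset $j$ with $A_j\ge c>0$. Put $k_t=zS^*_t/(1+zS^*_t)$. We claim that
$$A_*=-k_0\sum_{i\text{ fast}}A_i+o(1).\tag{5.6}$$

On $\{\tau>T\}$ consider
$$G(x)=\mathrm E\Big[\log\frac{1+e^xS^*_\tau/S^*_T}{1+e^x}\Bigm|\mathcal F_T\Big].$$
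We have $G\le a'$ and $|G''|\le\frac14$, so $(G')^2\le(a'-G)/2$. At $x=\log(zS^*_T)$ this reads
$$(\mathrm E[k_\tau\mid\mathcal F_T]-k_T)^2\le(a'-U)/2.$$
By the resampling, the increments of $N$ after $T$ are independent of $(\tau,k_\tau)$. Hence, by (5.5) and the Cauchy–Schwarz inequality,
$$\mathrm E[k_\tau N_\tau;\tau>T]=\mathrm E[k_\tau N_T;\tau>T]=\mathrm E[k_TN_T;\tau>T]+O\big((\varepsilon^{3/4}T)^{1/2}\big).$$
Moreover, $\mathrm E[N_{\tau\wedge T}]=0$ and $\mathrm E\sup_{t\le T}|(k_t-k_0)N_t|=O(\varepsilon T)$. Together these give $\mathrm E[k_\tau N_\tau]=o(1)$. Now $h^*=k-k\sum_{i\text{ fast}}h^i$. The fast weights are at most $\varepsilon^{-4}Ze^{-\gamma t}$, so their contribution on $\{\tau>T\}$ is $o(1)$. On $\{\tau\le T\}$ we may replace $k_\tau$ by $k_0$. This proves (5.6).

Since $k_0A_j$ is bounded away from $0$, (5.6) gives a risky asset $i\ne j$, possibly the slow one, with $|A_i|\ge c'>0$. The bound $h^i\le\min(1,\varepsilon^{-4}S^i)$ yields $\mathrm E[h^i_\tau\tau]=O(\varepsilon^{-2}\log(1/\varepsilon))$. Take $s=\pm\varepsilon^3$ with the sign of $A_i$. By (5.3), the new value is at least
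$$K+c'\varepsilon^3-O(\varepsilon^4\log(1/\varepsilon))>K.$$
This is (iii). For small $\varepsilon$, (ii) follows from Lemma 3.5, (5.1) and (5.4). ∎

### 5.2. A market on the boundary between the two cases

Fix a Brownian motion $\bar W$ and a plan. Write $J[M]$ for the value of the plan when the log-prices are $\beta t+\Sigma^{1/2}\bar W_t$. We give the space of pairs $(b,\Sigma)$ its Euclidean norm, with $\langle Q,H\rangle=\operatorname{tr}(QH)$.

**Proposition 5.2.** *For every $K>0$ there are a market $M_0$ with $m\le4$ risky assets and a symmetric matrix $Q$ with the following properties.*

(i) *$\Phi(M_0)=K$, and the covariance matrix of $M_0$ is positive definite.*

(ii) *$Q$ has negative diagonal entries and a positive eigenvalue.*

(iii) *If $\eta$ is small and a balanced plan has $J[M_0]\ge K-\eta$, then $\nabla_\Sigma J[M_0]=sQ+O(\eta^{1/4})$ for some $s\in[c,C]$. The positive constants are uniform under fixed tameness bounds.*

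*Proof.* With the objects of Proposition 5.1, consider the closed balls with centre $M+tH+D$ and radius $R(t,D)=R_0(2-t+\operatorname{tr}D)$. Take $R_0$ so small that all the balls consist of nondegenerate transient markets, and that $\Phi<K$ on those with $t=0$ or with $D$ in the upper boundary.

Let $t_0>0$ be the least $t$ for which some ball meets $\{\Phi\ge K\}$. Say the ball with index $(t_0,D_0)$ meets this set at $M_0$. All the open balls with $t\le t_0$ lie in $\{\Phi<K\}$. Hence $\Phi(M_0)=K$, and
$$|M_0-(M+tH+D)|-R(t,D)\ge0\qquad(t\le t_0,\ D\in\mathcal D),$$
with equality at $(t_0,D_0)$. Let $\mathbf n$ be the outward unit normal of the touching ball at $M_0$, and let $Q$ be its $\Sigma$-component. We may increase any $D_i$ or decrease $t$. Differentiating in these directions gives $Q_{ii}\le-R_0$ and $\langle Q,H\rangle\ge R_0$. This proves (i) and (ii).

By Lemma 3.2, $J[\cdot]$ has uniformly bounded first and second derivatives near $M_0$. Let $g=\nabla J[M_0]$. Since $DL(x)x\ge L(x)$, the derivative of $J$ under the scaling $X\mapsto\lambda X$ at $\lambda=1$ is at least $K-\eta$. So $c\le|g|\le C$.

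For small $r$, the point $M_0-r\mathbf n+rg/|g|$ lies in the touching ball, where $J\le K$. Taylor's formula gives $r(|g|-g\cdot\mathbf n)\le\eta+Cr^2$. With $r=\sqrt\eta$ we obtain
$$\big|g-|g|\mathbf n\big|^2=2|g|(|g|-g\cdot\mathbf n)\le C\sqrt\eta.$$
This is (iii), with $s=|g|$. ∎

## 6. Deriving the lower bound

Fix $K$, $M_0$ and $Q$. Constants in this section depend only on these.

### 6.1. The market associated with a graph

Let $\Gamma$ be a graph with $n$ vertices, adjacency matrix $A_\Gamma$ and clique number $\omega$. The Motzkin–Straus theorem [16] states that the maximum of $q^\top A_\Gamma q$ over probability vectors $q$ is $1-1/\omega$. For $2\le k\le n$ put
$$A=\frac1n\Big(A_\Gamma-\Big(1-\frac1{2k}-\frac1{2(k-1)}\Big)\mathbf 1\mathbf 1^\top\Big).$$
Then $I-A$ is positive semidefinite. The maximum of $q^\top Aq$ is at least $1/(2n^3)$ if $\omega\ge k$, and at most $-1/(2n^3)$ otherwise.

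Let $\ell>0$ be the maximum of $w^\top Qw$ subject to $\sum_i|Q_{ii}|w_i^2=1$, and let $w$ attain it. Choose vectors $u_{iv}\in\mathbb R^{mn}$, for $i\le m$ and $v\le n$, with the positive semidefinite Gram matrix
$$u_{iv}\cdot u_{jv'}=w_iw_j\big(\ell^{-1}\delta_{vv'}+\delta_{ij}(I-A)_{vv'}\big).\tag{6.1}$$
Their lengths are bounded. For probability vectors $q_1,\dots,q_m\in\mathbb R^n$, put $\bar u_i=\sum_vq_{iv}u_{iv}$ and $G=(\bar u_i\cdot\bar u_j)_{i,j}$.

**Lemma 6.1.** *We have $\max_{q_1,\dots,q_m}\langle Q,G\rangle=\max_qq^\top Aq$.*

*Proof.* Applying the definition of $\ell$ to each coordinate $v$, we get
$$\langle Q,G\rangle=\frac1\ell\sum_{i,j}Q_{ij}w_iw_j\,q_i\cdot q_j-\sum_i|Q_{ii}|w_i^2\,q_i^\top(I-A)q_i\le\sum_i|Q_{ii}|w_i^2\,q_i^\top Aq_i.$$
Equality holds when all the $q_i$ coincide. ∎

Let $X$ be the log-price process of $M_0$, let $B$ be an independent Brownian motion in $\mathbb R^{mn}$, and put $\varepsilon=n^{-16}$. The market $M_\Gamma$ has the $d=mn$ log-prices
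$$X^i_t+\varepsilon u_{iv}\cdot B_t-\tfrac12\varepsilon^2|u_{iv}|^2t.$$
The next lemma shows that a nearly optimal stopping time gains little from the dispersion among the copies of one asset.

**Lemma 6.2.** *Let $\tilde B$ be a real Brownian motion independent of $X$. If $\eta$ is small and a balanced plan has $\mathrm E[L(X_\tau)]\ge K-\eta$, then its weights in $M_0$ satisfy $|\mathrm E[h^i_\tau(\tilde B_\tau^2-\tau)]|\le C\eta^{1/4}$ for $i\ge1$.*

*Proof.* Let $\phi$ be predictable with $|\phi|\le1$, and let $B'$ be a further independent Brownian motion. By Lévy's theorem, each of
$$B^\pm=\int\phi\,\mathrm d\tilde B\pm\int\sqrt{1-\phi^2}\,\mathrm dB'$$
is a Brownian motion independent of $X$. So $X+sB^\pm e_i$ is the log-price process of a market within $O(s^2)$ of $M_0$. By the convexity of $L$ and the Lipschitz continuity of $\Phi$,
$$K-\eta+s\,\mathrm E[h^i_\tau B^\pm_\tau]\le K+Cs^2.$$
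Taking $s=\pm\sqrt\eta$ and averaging over $B^+$ and $B^-$ gives $|\mathrm E[h^i_\tau\int_0^\tau\phi\,\mathrm d\tilde B]|\le C\sqrt\eta$.

Now $\tilde B_t^2-t=2\int_0^t\tilde B\,\mathrm d\tilde B$. Let $R\phi$ be $\tilde B$ truncated to $[-R,R]$. Since $|\tilde B-R\phi|\le\tilde B^2/R$, the Burkholder–Davis–Gundy inequality on dyadic time intervals gives $\|\int(\tilde B-R\phi)\,\mathrm d\tilde B\|\le C/R$. By Lemma 3.2, the quantity to be estimated is at most $C(R\sqrt\eta+1/R)$. Take $R=\eta^{-1/4}$. ∎

**Proposition 6.1.** *For large $n$, we have $\Phi(M_\Gamma)\ge K+cn^{-35}$ if $\omega\ge k$, and $\Phi(M_\Gamma)\le K-cn^{-35}$ otherwise.*

*Proof.* Write the weight of the asset $(i,v)$ as $p_iq_{iv}$. The value of a plan in $M_\Gamma$ is then $\mathrm E[L(Y_\tau)]$, where
$$Y^i_t=X^i_t+\log\sum_vq_{iv}\exp\big(\varepsilon u_{iv}\cdot B_t-\tfrac12\varepsilon^2|u_{iv}|^2t\big).$$
Put
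$$\bar X^i_t=X^i_t+\varepsilon\bar u_i\cdot B_t-\tfrac12\varepsilon^2|\bar u_i|^2t,\qquad \Theta^i_t=\frac12\sum_vq_{iv}\Big(\big((u_{iv}-\bar u_i)\cdot B_t\big)^2-|u_{iv}-\bar u_i|^2t\Big).$$
Since $\varepsilon\sqrt n\le1$, the processes $X$, $\bar X$ and $Y$ are tame uniformly in $n$. The third derivative of $x\mapsto\log\sum_vq_{iv}e^{x_v}$ is bounded with respect to the maximum norm. So Taylor's formula gives
$$\|Y-\bar X-\varepsilon^2\Theta\|\le C\varepsilon^3n^{3/2},\qquad\|\Theta\|\le Cn,\qquad\|\bar X-X\|\le C\varepsilon\sqrt n.$$
The process $\bar X$ is the log-price process of $M_0+\varepsilon^2G$. Let $\bar W$ be the Brownian motion that drives it as in Section 5.2, so that $\mathrm E[L(\bar X_\tau)]=J[M_0+\varepsilon^2G]$.

For a balanced plan, the numbers $\mathrm E[L(Y_\tau)]$, $\mathrm E[L(X_\tau)]$ and $J[M_0]$ differ by $O(\varepsilon\sqrt n)$. Suppose that one of them is at least $K-\varepsilon^2$. Then all are at least $K-\eta$, where $\eta=C\varepsilon\sqrt n$ and $\eta^{1/4}=o(n^{-3})$. By Lemma 3.2,
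$$\mathrm E[L(Y_\tau)]=J[M_0+\varepsilon^2G]+\varepsilon^2\mathrm E[DL(X_\tau)\Theta_\tau]+O(\varepsilon^3n^{3/2}).$$
Each $\Theta^i$ is an average of bounded multiples of processes $\tilde B_t^2-t$. So Lemma 6.2 and Proposition 5.2 give
$$\mathrm E[L(Y_\tau)]=J[M_0]+\varepsilon^2\big(s\langle Q,G\rangle+o(n^{-3})\big),\qquad c\le s\le C.\tag{6.2}$$

Suppose that $\omega\ge k$. Choose the $q_i$ to maximize $\langle Q,G\rangle$, and let $(p,\tau)$ be optimal for $M_0$ driven by $\bar W$. This plan is balanced and has $J[M_0]=K$. Lemma 6.1 and (6.2) give the lower bound.

Suppose that $\omega<k$, and take an optimal plan for $M_\Gamma$. It is balanced, with $X'=Y$. Either its value is below $K-\varepsilon^2$, or (6.2) applies with $J[M_0]\le K$ and $\langle Q,G\rangle\le-1/(2n^3)$. Both cases give the upper bound. ∎

### 6.2. The main theorem

**Theorem 6.1.** *Fix $c_0\in(0,1)$. The following promise problem is NP-hard under polynomial-time Turing reductions. The input is a regular market with $d$ risky assets, where the entries of $b$ and $\Sigma$ are rational numbers in $[-1,1]$, which may be written in unary. One must decide which of the following holds:*

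(A) *$\rho=0$ for all proportional costs, so that holding the bond is optimal;*

(B) *$\rho\ge d^{-36}$ whenever all $\lambda_i,\mu_i\le d^{-36}$.*

*Proof.* We reduce from the NP-complete problem of deciding whether $\omega\ge k$ [11]. We may assume that $n$ is large.

Changing the entries of $M_\Gamma$ by $O(n^{-80})$ changes the square root of its covariance matrix by $O(n^{-79/2})$ in operator norm. It therefore changes the log-prices by $O(n^{-39})$ in the norm $\|\cdot\|$. The constant in Lemma 3.2 does not depend on the dimension, so the gap of Proposition 6.1 persists.

By (6.1), $M_\Gamma$ is determined by $\Gamma$, $k$ and a bounded number of real constants: the entries of $M_0$ and $w$, and $\ell^{-1}$. Suppose that we know these to within $n^{-90}$. We compute the corresponding market and add $n^{-80}I$ to its covariance matrix. We then shift the drifts by $O(n^{-80})$ to make the log-drifts distinct. Finally, we divide $b$ and $\Sigma$ by a fixed integer to bring the entries into $[-1,1]$. This last step is a time change and leaves $\Phi$ unchanged.

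The result is a regular market whose numerators and denominators are polynomially bounded in $n$. By Propositions 2.1 and 6.1, it satisfies (B) if $\omega\ge k$, and (A) otherwise.

It remains to dispense with knowledge of the constants. We use the standard removal of logarithmic advice by self-reduction [12]. There are polynomially many guesses for the constants at accuracy $n^{-90}$, and we try them all, discarding any guess that produces an invalid input. For each guess, go through the edges of $\Gamma$ in turn. Delete an edge if the oracle answers (B) for the current graph without that edge. Accept if, for some guess, the remaining edges form a $k$-clique.

This procedure never accepts when $\omega<k$. When $\omega\ge k$, a correct guess makes every query satisfy the promise, and exactly the edges of one $k$-clique remain. ∎

**Corollary 6.1.** *Fix $c_0\in(0,1)$ and suppose that $\mathrm P\ne\mathrm{NP}$. Even for regular markets with $\lambda_i=\mu_i=0$, no polynomial-time algorithm decides whether buy-and-hold is optimal, or approximates the excess growth rate $\rho$ within any finite factor. No algorithm computes $\rho$ to additive accuracy $\delta$ in time polynomial in the input length and $1/\delta$.*

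*Proof.* Each such algorithm would distinguish (A) from (B). ∎

**Remark 6.1.** The hardness is strong in the sense of [7], since the input may be written in unary. We have not tried to optimize the exponent $36$. The theorem makes no assertion about a fixed number of assets, or about proportional costs that stay bounded away from zero as $d$ grows.
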